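\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\DeclareMathOperator*{\argmin}{arg\,min}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Asynchronous Distributed ADMM Converges Linearly under Every Irreducible Markov Sampling, at a Rate Set by Local Commute Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed ADMM in which a Markov chain decides which single node works at each iteration. Shah and Avrachenkov stated a linear rate for such a method when the stationary distribution is nearly uniform. We carry out the asynchronous updates in the Douglas--Rachford variables of the same ADMM. For smooth strongly convex costs, we prove linear convergence in expectation for every irreducible chain and every penalty. The chain may be periodic or non-reversible, and the updates use no information about it. The synchronous iteration bound is multiplied only by the largest commute time between \emph{adjacent} nodes. The hitting time enters additively, and the mixing time does not enter. For every graph and chain, a lower bound matches the part of the rate that depends on the costs and the penalty, up to an absolute constant. For general convex costs with a primal--dual solution, the iterates converge almost surely.
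\end{abstract}

\section{Introduction}

Let the $N\ge2$ nodes of a network hold convex costs $f_1,\dots,f_N$, and suppose that they must solve
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \sum_{i=1}^N f_i(x)
\end{equation}
by exchanging messages with their neighbours. A simple way to dispense with a common clock is to let one node work at a time and then wake up its successor. The active nodes then form a Markov chain, with transition matrix $P$ and stationary distribution $\pi$.

Shah and Avrachenkov \cite{SA} proposed to drive the Alternating Direction Method of Multipliers (ADMM) in this way. Their Theorem 2 concerns $\nu$-strongly convex, $L$-smooth costs. It states a rate $(1-\alpha)^k$ after a burn-in, where $\alpha$ approaches $\pi_{\min}-\pi_{\max}/(1+c)$ and $c$ is a contraction constant of synchronous ADMM. Since $c$ is small for ill-conditioned problems, $\pi$ has to be almost uniform. Moreover, the proof treats the active node as independent of the current iterate, which it is not. The rate stated in the October 2018 version is in fact false for some chains (Section IV). A later version changes the multiplier update and asks for $(1+c)p_{\min}\pi_{\min}>p_{\max}\pi_{\max}$, where $p_{\min},p_{\max}$ are the extreme transition probabilities along edges. Its proof contains the same independence step.\\

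\textbf{Contributions:} We keep the synchronous method of \cite{SA} and the budget of one local minimization per iteration, but change the variables that are updated asynchronously. Write $\kappa=L/\nu$, and let $\chi$ be the maximum degree of the graph divided by its algebraic connectivity.
\begin{itemize}
\item We prove a global linear rate from the first iteration, for every irreducible chain and every penalty (Theorem \ref{main}). With a penalty that does not depend on the chain, the number of iterations per digit of accuracy is
\[
O\big(\tau(\sqrt{\kappa\chi}+\chi)+H\big).
\]
Here $\tau$ is the largest commute time between adjacent nodes and $H$ is the largest hitting time. For the simple random walk on a cycle, $\tau<2N$, although the mixing and cover times are of order $N^2$. The corresponding factor $1/c$ in \cite{SA} is at least $\max\{\kappa\sqrt\chi,\chi\}$.

\item The theorem also covers a version that sends at most one vector per iteration. Under the simple random walk on any connected graph with edge set $\E$, it needs $O(|\E|(\sqrt{\kappa\chi}+\chi))$ messages per digit.

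\item Our bound is the sum of a term that depends only on the graph and the chain, and a term that also depends on the costs and the penalty. The second term is sharp for the algorithm up to an absolute constant, on every graph and for every chain (Theorem \ref{lower}; for the one-vector version we assume reversibility). We do not claim that the first term is sharp.

\item Almost sure convergence requires neither smoothness nor strong convexity (Theorem \ref{convex}).
\end{itemize}
The new ingredient is a Lyapunov function that weights each message by the conditional probability that it will be read. Return-time identities make these weights balance exactly, so the analysis never waits for the chain to mix.\\

\textbf{Related Literature:} Linear convergence of synchronous distributed ADMM was proved in \cite{Shi}, and a $\sqrt\kappa$ dependence in \cite{Makh}. Activations that are independent over time are treated in \cite{Iut,Wei,CP,ARock}. For such activations, Bastianello et al.\ prove local linear convergence \cite{Bas1}, and global linear convergence under metric subregularity \cite{Bas2}. The message update that we use is that of \cite{Bas1} with relaxation $1/2$; see also \cite{ARock}. Zhang and Heusdens \cite{ZH} analyse a related method under cyclic activation.

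The closest later work on Markov-sampled ADMM is Walkman \cite{Mao}. Its analysis needs a penalty larger than $2L$, and its linear rate is proved for least squares. For fixed conditioning it uses $O(N\gamma^{-2}\ln^3N)$ messages per digit, where $\gamma$ is the spectral gap of the walk. On regular graphs of bounded degree our bound is $O(N\gamma^{-1})$, for general smooth strongly convex costs.

Outside ADMM, Hendrikx \cite{Hen} obtains linearly convergent token methods by letting the walk mix between updates, which brings in $N$ times the mixing time. Even \cite{Even} gives upper and lower bounds in terms of hitting times for gradient methods. Zhu, Heath and Mitra \cite{Zhu} prove a linear rate for Markov-sampled SAG and SAGA. Their time constant is $\kappa$ times a high-probability bound on the time needed to revisit all nodes. These methods carry a global iterate along the walk and can be faster than ADMM on some graphs. Our lower bound does not apply to them.\\

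Section II describes the model and the algorithm. Section III contains the theorems and their proofs. Section IV works out examples and compares the result with \cite{SA}.

\section{Background}

\subsection{Distributed model}

The network is a simple undirected graph $\G=(\V,\E)$ with $\V=\{1,\dots,N\}$. The arc set $\A$ contains both orientations of each edge. Node $i$ has neighbours $\N(i)$ and degree $d_i$, and $d=\max_id_i$. Let $\sigma$ be the smallest non-zero eigenvalue of the Laplacian of $\G$, and put $\chi=d/\sigma$. Since $\sigma\le2d$, we have $\chi\ge1/2$. The node active at time $k$ is $\xi_k$, and $\F_k$ is the $\sigma$-field generated by $\xi_0,\dots,\xi_k$.\\

\noindent\textbf{Assumption 1:} $\G$ is connected, and $(\xi_k)_{k\ge0}$ is an irreducible Markov chain on $\V$ with an arbitrary initial law.\\

This assumption is in force throughout. It does not require the chain to move along the edges of $\G$. Put
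\[
h_{li}=\EX\big[\min\{t\ge1:\xi_t=i\}\,\big|\,\xi_0=l\big],\qquad H=\max_{l,i}h_{li}.
\]
We use the following classical identities (Section 2.2 of \cite{AF}). They need neither reversibility nor aperiodicity.

\begin{lem}\label{kac}
We have $h_{ii}=1/\pi_i$. Start the chain at $i$ and let $j\ne i$. The expected number of visits to $j$ before the first return to $i$ is $\pi_j/\pi_i$. The probability of at least one such visit is $1/\big(\pi_i(h_{ij}+h_{ji})\big)$.
\end{lem}

\subsection{ADMM Algorithm}

Fix a penalty $\rho>0$. The synchronous method of \cite{SA,Shi} keeps edge variables $z_{ij}=z_{ji}$ and multipliers $\lambda_{ij}=-\lambda_{ji}$, and iterates
\begin{gather*}
x_i^+=\argmin_x\Big\{f_i(x)+\sum_{j\in\N(i)}\big(2\langle\lambda_{ij},x\rangle+\rho\|x-z_{ij}\|^2\big)\Big\},\\
z_{ij}^+=\tfrac12(x_i^++x_j^+),\qquad \lambda_{ij}^+=\lambda_{ij}+\tfrac\rho2(x_i^+-x_j^+).
\end{gather*}
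Let node $i$ store $u_{ij}=z_{ij}-\lambda_{ij}/\rho$ for each $j\in\N(i)$. For any $u\in(\R^n)^{\A}$ define
\begin{equation}\label{xv}
x_i(u)=\argmin_x\Big\{f_i(x)+\rho\sum_{j\in\N(i)}\|x-u_{ij}\|^2\Big\},\qquad v_{ij}(u)=2x_j(u)-u_{ji}.
\end{equation}
Substitution turns the synchronous method into its Douglas--Rachford form $u^+=\frac12(u+v(u))$. Note that $v_{ij}(u)$ depends only on the variables stored at $j$.

We regard the following as functions of $u$, and usually omit the argument:
\[
z_{ij}=\tfrac12(u_{ij}+u_{ji}),\quad y_{ij}=\tfrac12(u_{ij}-u_{ji}),\quad r_{ij}=x_i-z_{ij},\quad g_i=2\rho\sum_{j\in\N(i)}(u_{ij}-x_i).
\]
By (\ref{xv}),
\begin{equation}\label{basic}
g_i\in\partial f_i(x_i),\qquad v_{ij}=u_{ij}+2r_{ji}.
\end{equation}
Let $\U^*=\{u:r(u)=0\}$ be the set of fixed points. Since $\G$ is connected, $u\in\U^*$ exactly when there is a point $x^*$ with
\begin{equation}\label{fix}
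z_{ij}=x^*\quad\text{for all }(i,j)\in\A,\qquad 2\rho\sum_{j\in\N(i)}y_{ij}\in\partial f_i(x^*)\quad\text{for all }i.
\end{equation}
In that case $x_i(u)=x^*$ for all $i$. Summing (\ref{fix}) over $i$ shows that $x^*$ solves (\ref{prob}). Conversely, on a connected graph every family of vectors with sum zero has the form $(\sum_jy_{ij})_i$ with $y$ antisymmetric. Hence $\U^*\neq\emptyset$ whenever $0\in\sum_i\partial f_i(x^*)$ for some $x^*$.

\subsection{Asynchronous ADMM}

Node $i$ has a mailbox $(i,j)$ for each neighbour $j$. A mailbox holds at most one vector, and a new message overwrites an unread one. Algorithm 1 allows two sending rules. Whenever the token rule is used, we assume that $P_{ij}>0$ for all $(i,j)\in\A$.

\begin{algorithm}[H]
\textbf{Input:} Graph $\G$, transition matrix $P$, costs $f_i$, penalty $\rho>0$.

\textbf{Initial Conditions:} Any deterministic $u\in(\R^n)^{\A}$. All mailboxes are empty.

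\textbf{Algorithm:} For $k=0,1,2,\dots$, node $i=\xi_k$ does the following.
\begin{enumerate}
\item For each non-empty mailbox $(i,j)$, replace $u_{ij}$ by the average of $u_{ij}$ and the message, and empty the mailbox. Call the resulting state $u(k)$.
\item Compute $x_i=x_i(u(k))$ from (\ref{xv}), and draw $\xi_{k+1}$ from row $i$ of $P$.
\item Write $v_{ji}=2x_i-u_{ij}$ into the mailbox $(j,i)$
\begin{itemize}
\item for every $j\in\N(i)$ (\emph{broadcast rule}), or
\item only for $j=\xi_{k+1}$, provided that it is a neighbour (\emph{token rule}).
\end{itemize}
\end{enumerate}
\textbf{Output:} $x_i(k):=x_i(u(k))$ at any node $i$.
\caption{Asynchronous ADMM with mailboxes}
\end{algorithm}

Nothing is read at time $0$, so $u(0)$ is the initial vector. The variables of a node change only when that node is active. Therefore, if $(i,j)$ is read at time $k+1$, then
\begin{equation}\label{update}
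u_{ij}(k+1)=\tfrac12\big(u_{ij}(k)+v_{ij}(k)\big).
\end{equation}
All other coordinates stay unchanged. Define
\begin{equation}\label{tau}
\tau_{ij}=h_{ij}+h_{ji}\quad\text{(broadcast rule)},\qquad \tau_{ij}=\frac1{\pi_jP_{ji}}\quad\text{(token rule)}.
\end{equation}

For an arc $(i,j)$ and a time $k$, let $t>k$ be the time of the next visit to $i$. Let $\Theta_{ij}(k)$ be the event that $(i,j)$ is not read at time $t$. Let $\Omega_{ij}(k)$ be the event that it is read at time $t$ and that $j$ is not visited strictly between $k$ and $t$. Write $\theta_{ij}(k)$ and $\omega_{ij}(k)$ for their conditional probabilities given $\F_k$.

\begin{lem}\label{read}
Under either rule:
\begin{enumerate}
\item[(a)] $\theta_{ij}(k)+\omega_{ij}(k)\le1$;
\item[(b)] if $\xi_k=j$, then $\tau_{ij}\,\omega_{ij}(k)=1/\pi_j$;
\item[(c)] if $\xi_k=i$, then $\omega_{ij}(k)=0$ and $\tau_{ij}(1-\theta_{ij}(k))=1/\pi_i$.
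\end{enumerate}
\end{lem}

\begin{proof}
The two events are disjoint, which gives (a). If $\xi_k=i$, the mailbox is empty after time $k$ and only a visit to $j$ can fill it. So $\omega_{ij}(k)=0$.

Consider the broadcast rule. If $\xi_k=j$, then $\Omega_{ij}(k)$ says that the chain visits $i$ before returning to $j$. If $\xi_k=i$, the complement of $\Theta_{ij}(k)$ says that it visits $j$ before returning to $i$. Lemma \ref{kac} gives both probabilities.

Consider the token rule. If $\xi_k=j$, then $\Omega_{ij}(k)=\{\xi_{k+1}=i\}$, which has probability $P_{ji}$. If $\xi_k=i$, the complement of $\Theta_{ij}(k)$ says that the excursion from $i$ ends with the step $j\to i$. Its probability is $P_{ji}$ times the expected number of visits to $j$ during the excursion, that is, $P_{ji}\pi_j/\pi_i$.
\end{proof}

\section{Convergence Analysis}

The linear rate is proved under the hypothesis on the costs made in \cite{SA}.\\

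\noindent\textbf{Assumption 2:} Every $f_i:\R^n\to\R$ is $\nu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\nu\le L$.\\

Let $x^*$ be the minimizer of (\ref{prob}). The optimal multipliers are not unique when $\G$ has cycles, so we measure the error by the squared distance to $\U^*$:
\[
\|u\|_\tau^2=\sum_{(i,j)\in\A}\tau_{ij}\|u_{ij}\|^2,\qquad \Delta(u)=\min_{u^*\in\U^*}\|u-u^*\|_\tau^2 .
\]
With all weights replaced by $\rho$, this norm is the $G$-norm of \cite{SA}. We also use the residual $D(u)=\sum_iD_i(u)$, where $g_i^*=\nabla f_i(x^*)$ and
\begin{equation}\label{D}
D_i=M_i+R_i,\qquad M_i=\frac2\rho\langle g_i-g_i^*,x_i-x^*\rangle\ge0,\qquad R_i=\sum_{j\in\N(i)}\|r_{ij}\|^2 .
\end{equation}
Put $M=\sum_iM_i$ and $R=\sum_iR_i$.

Let $\tau$ and $\tau_{\min}$ be the largest and smallest of the $\tau_{ij}$, and let $\bar\tau_{ij}=\max\{\tau_{ij},\tau_{ji}\}$. Let $\mathcal L_\tau$ be the Laplacian of $\G$ with edge weights $1/\bar\tau_{ij}$, and let $\sigma_\tau$ be its smallest non-zero eigenvalue. Then
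\begin{equation}\label{crude}
\Gamma:=\frac1N\sum_{(i,j)\in\A}\bar\tau_{ij}\le d\tau,\qquad \sigma_\tau\ge\frac\sigma\tau .
\end{equation}

\begin{thm}\label{main}
Suppose that Assumptions 1 and 2 hold, and let $\rho>0$. Set
\[
T_1=\frac{\rho\Gamma}{2\nu}+\frac{L}{4\rho\sigma_\tau},\qquad T_0=44\tau\chi+H,\qquad T=3T_1+T_0 .
\]
Under either rule, for all $k\ge0$,
\begin{equation}\label{rate}
\EX[\Delta(u(k))]\le\frac32\Big(1-\frac1T\Big)^k\Big[3\Delta(u(0))+(7\tau+H)D(u(0))\Big].
\end{equation}
In particular, with $K=\frac92+2(7\tau+H)/\tau_{\min}$,
\begin{equation}\label{ratex}
\tau_{\min}\sum_id_i\,\EX\|x_i(k)-x^*\|^2\le\EX[\Delta(u(k))]\le K\Big(1-\frac1T\Big)^k\Delta(u(0)).
\end{equation}
\end{thm}

\begin{proof}
For later use we allow a general reference point. Call $u^\circ$ \emph{balanced} if there is $x^\circ$ with $u^\circ_{ij}+u^\circ_{ji}=2x^\circ$ on every arc. Put $g_i^\circ=2\rho\sum_{j\in\N(i)}(u^\circ_{ij}-x^\circ)$. Define $D_i^\circ$ by (\ref{D}) with $(x^\circ,g_i^\circ)$ in place of $(x^*,g_i^*)$; it may be negative. By (\ref{fix}), every $u^\circ\in\U^*$ is balanced and has $D_i^\circ=D_i$. Claims 1 and 2 below hold for every balanced $u^\circ$ and all closed proper convex costs. Let
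\[
a_{ij}=\|u_{ij}-u_{ij}^\circ\|^2,\qquad b_{ij}=\|v_{ij}-u^\circ_{ij}\|^2-\|r_{ji}\|^2 .
\]

\noindent\textit{Claim 1:} For every $u$,
\begin{gather}
-\tfrac13a_{ij}\le b_{ij}\le2a_{ij}+7\|r_{ji}\|^2,\label{ab}\\
2\big\|\tfrac12(u_{ij}+v_{ij})-u^\circ_{ij}\big\|^2\le a_{ij}+b_{ij},\label{mid}\\
\sum_{j\in\N(i)}(a_{ij}-b_{ji})=D_i^\circ .\label{node}
\end{gather}

\noindent\textit{Proof.} Write $\tilde u_{ij}=u_{ij}-u^\circ_{ij}$. By (\ref{basic}),
\[
b_{ij}=a_{ij}+4\langle\tilde u_{ij},r_{ji}\rangle+3\|r_{ji}\|^2=3\big\|r_{ji}+\tfrac23\tilde u_{ij}\big\|^2-\tfrac13a_{ij}.
\]
Together with $4\langle\tilde u_{ij},r_{ji}\rangle\le a_{ij}+4\|r_{ji}\|^2$, this gives (\ref{ab}). The left side of (\ref{mid}) equals $2\|\tilde u_{ij}+r_{ji}\|^2=a_{ij}+b_{ij}-\|r_{ji}\|^2$. Finally, put $\tilde x_i=x_i-x^\circ$. Since $u^\circ$ is balanced, $v_{ji}-u^\circ_{ji}=2\tilde x_i-\tilde u_{ij}$. Hence
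\[
a_{ij}-b_{ji}=4\langle\tilde x_i,\tilde u_{ij}-\tilde x_i\rangle+\|r_{ij}\|^2 .
\]
Sum over $j$ and use $g_i-g_i^\circ=2\rho\sum_j(\tilde u_{ij}-\tilde x_i)$ to obtain (\ref{node}).\\

Now define
\begin{align*}
V(k)&=\sum_{(i,j)\in\A}\tau_{ij}\Big[\big(1+\theta_{ij}(k)\big)a_{ij}(k)+\omega_{ij}(k)\,b_{ij}(k)\Big],\\
W(k)&=V(k)+\sum_ih_{\xi_ki}\,D^\circ_i(k).
\end{align*}
Both are $\F_k$-measurable and take finitely many values. By (\ref{ab}) and Lemma \ref{read}(a),
\begin{equation}\label{equiv}
\tfrac23\|u(k)-u^\circ\|_\tau^2\le V(k)\le3\|u(k)-u^\circ\|_\tau^2+7\tau R(k).
\end{equation}

\noindent\textit{Claim 2:} For all $k\ge0$,
\begin{gather}
\EX\Big[V(k+1)+\frac{D^\circ_{\xi_{k+1}}(k+1)}{\pi_{\xi_{k+1}}}\,\Big|\,\F_k\Big]\le V(k),\label{driftV}\\
\EX[W(k+1)\mid\F_k]\le W(k)-\sum_iD_i^\circ(k).\label{driftW}
\end{gather}

\noindent\textit{Proof.} Let $\theta'_{ij}$ and $\omega'_{ij}$ be the probabilities of $\Theta_{ij}(k)$ and $\Omega_{ij}(k)$ given $\F_{k+1}$. Let $V'$ be $V(k)$ with these in place of $\theta_{ij}(k)$ and $\omega_{ij}(k)$. The tower property gives $\EX[V'\mid\F_k]=V(k)$. Put $l=\xi_{k+1}$. We compare the terms of an arc $(i,j)$ in $V'$ and in $V(k+1)$.
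\begin{itemize}
\item Suppose that $l\notin\{i,j\}$. The two events at time $k$ coincide with those at time $k+1$, and $a_{ij}$, $b_{ij}$ do not change. The terms are equal.

\item Suppose that $l=j$. Then $\theta'_{ij}=\theta_{ij}(k+1)$ and $\omega'_{ij}=0$, and $a_{ij}$ does not change. By Lemma \ref{read}(b), the term in $V(k+1)$ equals the term in $V'$ plus $b_{il}(k+1)/\pi_l$.

\item Suppose that $l=i$. By Lemma \ref{read}(c), the term in $V(k+1)$ is $(2\tau_{ij}-1/\pi_l)\,a_{ij}(k+1)$. If $(i,j)$ is not read, then $(\theta'_{ij},\omega'_{ij})=(1,0)$, and the term in $V'$ is $2\tau_{ij}a_{ij}(k)=2\tau_{ij}a_{ij}(k+1)$. If it is read, then $(\theta'_{ij},\omega'_{ij})=(0,1)$, and the term in $V'$ is $\tau_{ij}(a_{ij}(k)+b_{ij}(k))$. This is at least $2\tau_{ij}a_{ij}(k+1)$ by (\ref{update}) and (\ref{mid}). In both cases the term drops by at least $a_{lj}(k+1)/\pi_l$.
\end{itemize}
Summing over the arcs and applying (\ref{node}), we get
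\[
V(k+1)\le V'-\frac1{\pi_l}\sum_{j\in\N(l)}\big(a_{lj}(k+1)-b_{jl}(k+1)\big)=V'-\frac{D_l^\circ(k+1)}{\pi_l}.
\]
This proves (\ref{driftV}).

Next let $i\ne l$. The step does not change $x_i$ or $g_i$. It also leaves $r_{ij}=\frac12(v_{ji}-u_{ji})$ unchanged, unless $j=l$ and $(l,i)$ is read, in which case $r_{il}$ is halved. Thus $D_i^\circ(k+1)\le D_i^\circ(k)$. Since $h_{ll}=1/\pi_l$,
\[
W(k+1)\le V(k+1)+\frac{D^\circ_l(k+1)}{\pi_l}+\sum_{i\ne l}h_{li}D^\circ_i(k).
\]
Conditioning on the first step of the chain gives $\sum_{l\ne i}P_{\xi_kl}\,h_{li}=h_{\xi_ki}-1$. Taking conditional expectations and using (\ref{driftV}) proves (\ref{driftW}).\\

The last claim is a deterministic error bound. Its treatment of the multipliers follows the synchronous analysis of \cite{Shi}, with cocoercivity in place of the Lipschitz bound.\\

\noindent\textit{Claim 3:} Under Assumption 2, $\Delta(u)\le(T_1+10\tau\chi)D(u)$ for every $u$.\\

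\noindent\textit{Proof.} Put
\[
m_i=\sum_{j\in\N(i)}y_{ij}-\frac{g_i^*}{2\rho}=\frac{g_i-g_i^*}{2\rho}+\sum_{j\in\N(i)}r_{ij}.
\]
The first expression shows that $\sum_im_i=0$. So there is $\phi$ with $\mathcal L_\tau\phi=m$, coordinatewise in $\R^n$. Let $J_{ij}=(\phi_i-\phi_j)/\bar\tau_{ij}$, so that $\sum_jJ_{ij}=m_i$. By (\ref{fix}), the vector $u^*_{ij}=x^*+y_{ij}-J_{ij}$ lies in $\U^*$. Since $z$ and $\bar\tau$ are symmetric and $J$ is antisymmetric,
\begin{equation}\label{split}
\Delta(u)\le\sum_{\A}\bar\tau_{ij}\|z_{ij}-x^*\|^2+\sum_{\A}\bar\tau_{ij}\|J_{ij}\|^2 .
\end{equation}
Cocoercivity of $\nabla f_i$ gives $\|g_i-g_i^*\|^2\le L\rho M_i/2$. By the Cauchy--Schwarz inequality,
\[
\|m_i\|^2\le\Big(\sqrt{LM_i/(8\rho)}+\sqrt{dR_i}\Big)^2\le\Big(\frac L{8\rho}+d\Big)D_i .
\]
Using (\ref{crude}), we obtain
\begin{equation}\label{dual}
\sum_{\A}\bar\tau_{ij}\|J_{ij}\|^2=2\langle\phi,\mathcal L_\tau\phi\rangle\le\frac{2\|m\|^2}{\sigma_\tau}\le\Big(\frac{L}{4\rho\sigma_\tau}+2\tau\chi\Big)D .
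\end{equation}
For the first sum in (\ref{split}), let $\bar x=\frac1N\sum_ix_i$ and write $z_{ij}-x^*=(\bar x-x^*)+(x_i-\bar x)-r_{ij}$. Strong convexity gives
\begin{equation}\label{mean}
\sum_{\A}\bar\tau_{ij}\|\bar x-x^*\|^2\le\Gamma\sum_i\|x_i-x^*\|^2\le\frac{\rho\Gamma}{2\nu}M .
\end{equation}
Since $x_i-x_j=r_{ij}-r_{ji}$,
\begin{equation}\label{poin}
\sum_i\|x_i-\bar x\|^2\le\frac1\sigma\sum_{\{i,j\}\in\E}\|x_i-x_j\|^2\le\frac{2R}\sigma .
\end{equation}
Hence $\sum_{\A}\bar\tau_{ij}\|x_i-\bar x\|^2\le2\tau\chi R$. Also $\sum_{\A}\bar\tau_{ij}\|r_{ij}\|^2\le\tau R\le2\tau\chi R$. The triangle and Cauchy--Schwarz inequalities now yield
\[
\sum_{\A}\bar\tau_{ij}\|z_{ij}-x^*\|^2\le\Big(\sqrt{\rho\Gamma M/(2\nu)}+\sqrt{8\tau\chi R}\Big)^2\le\Big(\frac{\rho\Gamma}{2\nu}+8\tau\chi\Big)D .
\]
Adding (\ref{dual}) proves the claim.\\

We return to the theorem. Let $\Phi(k)$ be the infimum of $W(k)$ over $u^\circ\in\U^*$. By (\ref{equiv}), Claim 3 and $7\tau\le14\tau\chi$,
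\begin{equation}\label{sand}
\tfrac23\Delta(u(k))\le\Phi(k)\le3\Delta(u(k))+(7\tau+H)D(u(k))\le T\,D(u(k)).
\end{equation}
On each atom of $\F_k$, inequality (\ref{driftW}) holds for all $u^\circ\in\U^*$, and its last term is $D(u(k))$ for all of them. Taking the infimum gives
\[
\EX[\Phi(k+1)\mid\F_k]\le\Phi(k)-D(u(k))\le(1-1/T)\,\Phi(k).
\]
Iterating and applying (\ref{sand}) at times $0$ and $k$ proves (\ref{rate}).

It remains to prove (\ref{ratex}). Take $u^\circ\in\U^*$ attaining $\Delta(u)$. By (\ref{ab}) and (\ref{node}),
\[
D=\sum_{\A}(a_{ij}-b_{ij})\le\frac43\sum_{\A}a_{ij}\le\frac{4\Delta}{3\tau_{\min}},
\]
which gives the second inequality. The bound $M_i\ge0$ reads $d_i\|\tilde x_i\|^2\le\sum_j\langle\tilde x_i,\tilde u_{ij}\rangle$. Hence $d_i\|\tilde x_i\|^2\le\sum_ja_{ij}$, which gives the first.
\end{proof}

\begin{cor}\label{tuned}
(a) For $\rho=\sqrt{L\nu/(2d\sigma)}$ we have $T\le\tau(3\sqrt{\kappa\chi}+44\chi)+H$.

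(b) Suppose that $q:=\min_{(i,j)\in\A}\pi_iP_{ij}>0$, as in \cite{SA}. Under either rule, $\tau\le1/q$ and $H\le\max\{\tau,2/(q\sigma)\}$. Consequently, for every $\rho>0$,
\begin{equation}\label{qbound}
T\le\frac1q\Big(\frac{3\rho d}{2\nu}+\frac{3L}{4\rho\sigma}+46\chi\Big).
\end{equation}
\end{cor}

\begin{proof}
By (\ref{crude}), $T_1\le\tau\big(\frac{\rho d}{2\nu}+\frac L{4\rho\sigma}\big)$. For the penalty in (a), the right side is $\tau\sqrt{\kappa\chi/2}$.

For (b), note that $P_{ji}\le\omega_{ij}(k)\le1$ when $\xi_k=j$. Lemma \ref{read}(b) then gives $h_{jj}\le\tau_{ij}\le1/q$. Now fix $i$, and put $\psi_i=0$ and $\psi_l=h_{li}$ for $l\ne i$. Then $\psi-P\psi=1$ away from $i$. By stationarity of $\pi$,
\[
\max_l\psi_l\ge\sum_l\pi_l\psi_l(\psi-P\psi)_l=\frac12\sum_{l,l'}\pi_lP_{ll'}(\psi_l-\psi_{l'})^2\ge q\sigma\sum_l(\psi_l-\bar\psi)^2\ge\frac{q\sigma}2\big(\max_l\psi_l\big)^2,
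\]
where $\bar\psi$ is the arithmetic mean. This proves the bound on $H$. It implies $H\le2\chi/q$, and (\ref{qbound}) follows.
\end{proof}

\noindent\textit{Remark:} Suppose that the $f_i$ are convex and $L$-smooth, and that only their average is $\nu$-strongly convex. Then only (\ref{mean}) needs to be replaced. Put $F_i(x)=f_i(x)-f_i(x^*)-\langle g_i^*,x-x^*\rangle$. The standard inequalities for smooth convex functions give
\[
F_i(\bar x)\le F_i(x_i)+\frac{\|\nabla F_i(x_i)\|^2}{2L}+L\|\bar x-x_i\|^2\le\frac\rho2M_i+L\|\bar x-x_i\|^2 .
\]
Summing and using (\ref{poin}), we get $N\|\bar x-x^*\|^2\le\rho M/\nu+4\kappa R/\sigma$. So Theorem \ref{main} holds in this case with $T=O(T_1+\kappa\tau\chi+H)$.\\

We next show that the term $T_1$ cannot be improved. The idea is to centre the same Lyapunov function at the starting point. We assume that $\tau_{ij}=\tau_{ji}$. This holds for every chain under the broadcast rule, and for every reversible chain under the token rule.

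\begin{thm}\label{lower}
Suppose that $\tau_{ij}=\tau_{ji}$ on all arcs and that $\xi_0$ has law $\pi$. For every $\rho>0$ and $0<\nu\le L$, there are scalar quadratic costs satisfying Assumption 2 and a point $u(0)\notin\U^*$ such that
\[
\EX[\Delta(u(k))]\ge\tfrac14\Delta(u(0))\qquad\text{for all }0\le k\le T_1/3-1 .
\]
If $T_1\ge T_0$, then (\ref{rate}) fails for this instance when $T$ is replaced by $T/56$.
\end{thm}

\begin{proof}
Let $T_*\ge T_1/2$ be the larger of the two terms of $T_1$. We take $f_i(x)=sx^2/2$ for all $i$, with $s\in\{\nu,L\}$. Then $x^*=0$, and $\U^*$ consists of the antisymmetric $y$ with $\sum_jy_{ij}=0$ for all $i$. We start from a balanced point $u(0)=u^\circ$. Minimizing a quadratic in $x_i$ shows that, at every state,
\[
D_i^\circ\ge\frac2\rho(sx_i-g_i^\circ)(x_i-x^\circ)\ge-\eta_i,\qquad \eta_i:=\frac{(g_i^\circ-sx^\circ)^2}{2\rho s}.
\]
Put $\eta=\sum_i\eta_i$. We choose $s$ and $u^\circ$ so that
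\begin{equation}\label{eta}
\Delta(u^\circ)=4T_*\eta>0,\qquad D(u^\circ)\le4\eta .
\end{equation}
\begin{itemize}
\item If $T_*=\rho\Gamma/(2\nu)$, take $s=\nu$ and $u^\circ_{ij}=1$. Then $x^\circ=1$, $g^\circ=0$ and $\eta_i=\nu/(2\rho)$. The vector $u^\circ$ is $\tau$-orthogonal to $\U^*$, so $\Delta(u^\circ)=N\Gamma$. At $u^\circ$ we have $x_i=2\rho d_i/(\nu+2\rho d_i)<1$ and $D_i=\frac\nu{2\rho}(3x_i^2+x_i)\le4\eta_i$.

\item If $T_*=L/(4\rho\sigma_\tau)$, take $s=L$ and $u^\circ_{ij}=(\phi_i-\phi_j)/\tau_{ij}$, where $\phi$ is a unit eigenvector of $\mathcal L_\tau$ for $\sigma_\tau$. Then $x^\circ=0$, $g^\circ=2\rho\sigma_\tau\phi$ and $\eta=2\rho\sigma_\tau^2/L$. For $y\in\U^*$ we have $\sum_{\A}(\phi_i-\phi_j)y_{ij}=0$, so $\Delta(u^\circ)=\|u^\circ\|_\tau^2=2\sigma_\tau$. At $u^\circ$ we have $x_i=g_i^\circ/(L+2\rho d_i)$ and $D_i=(2L/\rho+d_i)x_i^2\le4\eta_i$.
\end{itemize}
Thus (\ref{eta}) holds in both cases.

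At time $0$ all $a_{ij}$ vanish. Since the mailboxes start empty, $\omega_{ij}(0)=0$ unless $j=\xi_0$. By Lemma \ref{read}(b) and (\ref{node}), $V(0)=-D^\circ_{\xi_0}(0)/\pi_{\xi_0}$. Each $\xi_t$ has law $\pi$, so (\ref{driftV}) gives
\[
\EX[V(k)]\le\sum_{t=0}^k\EX\big[\eta_{\xi_t}/\pi_{\xi_t}\big]=(k+1)\eta .
\]
For $k+1\le T_1/3$, it follows from (\ref{equiv}) and (\ref{eta}) that
\[
\EX\|u(k)-u^\circ\|_\tau^2\le\frac{3(k+1)}{4T_1}\Delta(u^\circ)\le\frac14\Delta(u^\circ).
\]
The function $\sqrt\Delta$ is $1$-Lipschitz for $\|\cdot\|_\tau$. Minkowski's inequality therefore proves the first assertion.

Now let $T_1\ge T_0$. Then $T\le4T_1$ and $7\tau+H\le T_1$. By (\ref{eta}), the bracket in (\ref{rate}) is at most $5\Delta(u^\circ)$. Since $\tau\ge1/\pi_{\min}\ge2$, we have $T_1\ge44$, and so $k=\lfloor T_1/3\rfloor-1\ge T_1/4$. At this $k$, the modified inequality would give $\frac14\le\frac{15}2e^{-7/2}$, which is false.
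\end{proof}

Note that $T_1\ge\sqrt{\kappa\Gamma/(2\sigma_\tau)}$ for every $\rho$. On a fixed graph and chain, the condition $T_1\ge T_0$ therefore holds for all penalties once $\kappa$ is large enough.

Finally, we drop Assumption 2. Given Claim 2, the proof is a quasi-Fej\'er argument of the kind used in \cite{CP}.

\begin{thm}\label{convex}
Let the $f_i$ be closed, proper and convex, and suppose that $0\in\sum_i\partial f_i(x)$ for some $x$. For every $\rho>0$ and either rule, $\sum_k\EX[R(k)]<\infty$. Almost surely, $u(k)$ converges to a point of $\U^*$, and all the $x_i(k)$ converge to a common solution of (\ref{prob}).
\end{thm}

\begin{proof}
Let $u^\circ\in\U^*$. Monotonicity of $\partial f_i$ gives $D_i^\circ\ge R_i\ge0$. By (\ref{driftW}), $\sum_k\EX[R(k)]\le\EX[W(0)]$. By (\ref{driftV}), $V(k)$ is a non-negative supermartingale. Hence, almost surely, $R(k)\to0$ and $V(k)$ converges for every $u^\circ$ in a countable dense subset of $\U^*$.

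Fix such a sample path. By (\ref{equiv}), $u(k)$ is bounded and so has a cluster point $\bar u$. The maps $x_i(\cdot)$ are continuous, so $R(\bar u)=0$, that is, $\bar u\in\U^*$. For $u^\circ$ in the dense subset, (\ref{equiv}) gives
\[
\tfrac23\limsup_k\|u(k)-u^\circ\|_\tau^2\le\lim_kV(k)\le3\|\bar u-u^\circ\|_\tau^2 .
\]
Letting $u^\circ\to\bar u$ shows that $u(k)\to\bar u$. The statement about $x_i(k)$ follows from continuity and (\ref{fix}).
\end{proof}

\section{Examples}

We close by comparing the bounds with \cite{SA} and evaluating them in some standard cases.

\begin{itemize}
\item \textit{The constant of \cite{SA}.} The incidence matrices used there satisfy $\sigma^2_{\min}(I_-)=2\sigma$ and $\sigma^2_{\max}(I_+)\ge2d$. Hence the constant $c>0$ of that paper obeys
\[
\frac1c\ge\max\Big\{\chi,\ \frac{\rho d}{2\nu}+\frac{L^2}{2\rho\nu\sigma}\Big\}\ge\max\{\chi,\kappa\sqrt\chi\}.
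\]
By (\ref{qbound}), $1/T\ge qc/49$ for every penalty and every chain admitted in \cite{SA}. The exponent stated in the later version of \cite{SA} is below $2qc$, and is positive only for nearly uniform chains. So Algorithm 1 always attains that exponent up to an absolute constant. After tuning, it gains a factor of order $\sqrt\kappa$ when $\kappa\ge\chi$.\\

\item \textit{A sticky chain on two nodes.} Let $P_{12}=P_{21}=\epsilon$ and $f_1=f_2=x^2/2$. The exponent stated in the October 2018 version of \cite{SA} tends to $c/(2+2c)$ as the burn-in grows, whatever the value of $\epsilon$. Start the algorithm of that version at node 1, with $x_1=x_2=1$ and node multipliers $\mu_1=-1$, $\mu_2=1$. No variable moves while the chain stays at node 1. The expected squared error is thus at least a positive multiple of $(1-\epsilon)^k$, which contradicts the stated rate for small $\epsilon$. Here $\tau=2/\epsilon$, and Theorem \ref{main} gives Algorithm 1 an exponent of order $\epsilon$.\\

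\item \textit{Simple random walk.} Use the penalty of Corollary \ref{tuned}(a). On any connected graph $q=1/(2|\E|)$, so the token rule has $T=O(|\E|(\sqrt{\kappa\chi}+\chi))$, with one vector sent per iteration. On the cycle this is $O(N^2\sqrt\kappa+N^3)$, whereas the bound of \cite{Mao} is $O(N^5\ln^3N)$ for fixed conditioning. Under the broadcast rule, the commute times of the edges sum to $2|\E|(N-1)$ by Foster's theorem (Chapter 3 of \cite{AF}). On an edge-transitive graph we therefore have $\tau=2(N-1)$. Corollary \ref{tuned} then gives $T=O(N(\sqrt{\kappa\chi}+\chi))$, whatever the degree.\\

\item \textit{Complete graph, arbitrary chain.} Under the broadcast rule, $\chi<1$ and $\tau\le2H$. Corollary \ref{tuned}(a) gives $T\le(6\sqrt\kappa+89)H$ activations. This holds for every irreducible chain, with one and the same penalty.
\end{itemize}

\end{document}
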